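\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\widehat{\bm F}}
\newcommand{\hN}{\widehat{\bm N}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Leb}{Leb}

\title{Optimal spectrum estimation without bucketing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bakshi, Singh, and Tan that
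\[
 O\!\left(d^2\min\left\{\frac1{(\eps\log d)^4},\ \frac1{(\eps\log d)^2}\right\}\right)
\]
copies of a $d$-dimensional quantum state determine its spectrum to total variation error $\eps$. The same argument proves their bound for unentangled measurements, which is larger by a factor of $d$. Both of our algorithms are nonadaptive.

We estimate Chebyshev moments of the whole state, form a smoothed eigenvalue count from them, and round it to the nearest integer. The variances are bounded by perturbing the state with a Gaussian matrix and counting closed walks. With entangled measurements, one estimator attains both rates, and the two rates correspond to the inequalities $|\sin j\theta|\le1$ and $|\sin j\theta|\le j|\sin\theta|$.
\end{abstract}

\section{Introduction}

The entropy, purity, and rank of a quantum state are all functions of its eigenvalues. Spectrum estimation asks for these eigenvalues directly. The input is a supply of copies of a density matrix $\rho\in\C^{d\times d}$ with spectrum $\alpha=(\alpha_1\ge\dots\ge\alpha_d)$, and the output should be a sorted probability vector within total variation distance $\eps$ of $\alpha$. An algorithm may measure all copies jointly (\emph{entangled measurements}) or be limited to one copy at a time (\emph{unentangled measurements}).

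For a long time the best algorithm was that of Keyl and Werner~\cite{KW01}, which needs as many copies as full tomography. Pelecanos, Tan, Tang, and Wright~\cite{PTTW26} beat tomography in the unentangled model, and Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW26} did so in the entangled model. Bakshi, Singh, and Tan~\cite{BST26} then obtained the entangled rate that matches Wang's lower bound~\cite[Theorem~5.15]{Wan26}. Table~\ref{tab:prior} lists these results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Model & Copies, up to constants & Bucketing & Reference\\
\midrule
Entangled & $d^2\eps^{-2}$ & no & \cite{KW01,OW16}\\
 & $d^2\eps^{-4}(\log\log d/\log d)^2$ & yes & \cite{PSTW26}\\
 & $d^2\min\{(\eps\log d)^{-4},(\eps\log d)^{-2}\}$ & yes & \cite{BST26}\\
\midrule
Unentangled & $d^3\eps^{-6}(\log\log d/\log d)^4$ & yes & \cite{PTTW26}\\
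 & $d^3\min\{(\eps\log d)^{-4},(\eps\log d)^{-2}\}$ & yes & \cite{BST26}\\
\bottomrule
\end{tabular}
\caption{Earlier upper bounds for spectrum estimation.}
\label{tab:prior}
\end{table}

Each of the improvements over tomography begins with \emph{bucketing}: it learns a projector that splits off the large eigenvalues, and then measures fresh copies using that projector. In the entangled model, this step rests on the relative-error tomography theorem that is the main technical result of~\cite{PSTW26}. The proof in~\cite{BST26} imports bucketing and adds a pointwise Jackson theorem, Efron--Stein decompositions, a formula for higher derivatives of trace functions, and separate analyses of two accuracy regimes. This leads to the following question.
\begin{quote}\centering
\emph{Can the optimal rate be reached by one fixed measurement and an elementary analysis?}
\end{quote}

\subsection{Our results}

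We show that it can, by reproving Theorems~1.1 and~1.3 of~\cite{BST26} in the following form.

\begin{theorem}[Entangled spectrum estimation]\label{thm:ent}
For every $d\ge2$ and $0<\eps<1$, weak Schur sampling on
\[
 n=O\!\left(d^2\min\left\{\frac1{(\eps\log d)^4},\ \frac1{(\eps\log d)^2}\right\}\right)
\]
copies of any state $\rho$ on $\C^d$, followed by explicit classical postprocessing, gives a sorted probability vector $\widehat{\bm\alpha}$ with $\Pr[\TV(\widehat{\bm\alpha},\alpha)\le\eps]\ge0.99$.
\end{theorem}

\begin{theorem}[Unentangled spectrum estimation]\label{thm:unent}
The same guarantee can be obtained by measuring each of
\[
 n=O\!\left(d^3\min\left\{\frac1{(\eps\log d)^4},\ \frac1{(\eps\log d)^2}\right\}\right)
\]
copies separately with the uniform POVM.
\end{theorem}

\begin{remark}
The rates are those of~\cite{BST26}. What is new is the proof, and the fact that the measurements are fixed in advance. The proof uses no result from the papers above. Its only inputs are the textbook identities in Section~\ref{sec:prelim}.
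\end{remark}

\paragraph{Relation to earlier proofs.}
Two papers are especially close. From~\cite{BST26}, which builds on Chebyshev moment matching~\cite{MMRS25}, we take the plan of bounding the error by $\sum_k k^{-2}\Var(\hF_k)$, where $\hF_k$ estimates the $k$th Chebyshev moment. We also take their observation that eigenvalue counts are integers, which makes the bound linear in the variances. In the unentangled model only, we use their idea of moving the spectrum to the interior of $[-1,1]$.

Chen, Gao, and Wang~\cite{CGW26} showed that bucketing is unnecessary for von Neumann entropy estimation. They measure a high-degree combination of the polynomials $T_k(1-x)$ on the whole state, with the same observables that we use. Their variance bound~\cite[Proposition~3.2]{CGW26} already has the exponent $\min\{K\sqrt{d/n},Kn^{-1/4}\}$ that governs our entangled algorithm at degree $K$. They prove it through a quantum Hoeffding decomposition, an integral formula for its kernels, and weighted bounds on derivatives of all orders. Our variance argument replaces these steps with three short lemmas, and it covers both measurement models.

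The remaining ingredients are classical. The smoothed count comes from the kernel polynomial method~\cite{WWAF06}, with the Fej\'er--Korovkin kernel. Lemma~\ref{lem:gauss} is a finite-$n$ version of Bargmann's identification of symmetric tensors with polynomials in Gaussian space~\cite{Bar61}, and Lemma~\ref{lem:walk} is an instance of the trace method.

\section{Technical overview}

We describe the entangled case. Write $\alpha_i=1-\cos\theta_i$. The Chebyshev moments $F_k=\tr T_k(I-\rho)=\sum_i\cos k\theta_i$ are polynomials in $\rho$, so they have natural unbiased estimates $\hF_k$. We use all degrees up to $K\asymp\sqrt d/\eps$.

\paragraph{Rounding a smoothed count.}
The moments $F_1,\dots,F_K$ determine the eigenvalue counting function after each angle $\theta_i$ has been blurred by about $1/K$. Blurring moves $\alpha_i$ by about $\sqrt{\alpha_i}/K+1/K^2$, for a total of $O(\sqrt d/K)$. We substitute $\hF_k$ for $F_k$ and round the count to the nearest integer. Rounding removes small noise, so the noise is charged only its squared $L^2$ norm, which has mean $O(\sum_k k^{-2}\Var(\hF_k))$. It is therefore enough to prove
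\[
 \Var(\hF_k)\le\sqrt d\,k^2/K^2\qquad(1\le k\le K).
\]

\paragraph{A Gaussian perturbation.}
Let $\bm Z$ be a matrix of independent standard complex Gaussians. We show that $\Var(\hF_k)$ is at most the mean squared change in $F_k$ when $\rho$ is replaced by $\rho+\sqrt{e/n}\,\sqrt\rho\,\bm Z$. Generating functions express this change exactly as a sum of traces $\tr(B_{j_1}\bm Z\cdots B_{j_r}\bm Z)$, where $B_j$ is diagonal with entries $\sqrt{\alpha_i}\,\sin(j\theta_i)/\sin\theta_i$.

\paragraph{The two rates.}
Since $\sqrt{\alpha_i}\le\sin\theta_i$, the entries of $B_j$ have absolute value at most $1$, however large the eigenvalues are. This is why no bucketing is needed. They are also at most $j\sqrt{\alpha_i}$, so $\|B_j\|_\HS\le\min\{\sqrt d,j\}$. The first bound gives the required variance when $n\gtrsim dK^2/\log^2d$, and the second gives it when $n\gtrsim K^4/\log^4d$. These are the two terms in Theorem~\ref{thm:ent}.

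\section{Discussion and outlook}

\paragraph{Adaptivity.}
Section~3 of~\cite{BST26} asks for an explicit sample-optimal postprocessing of weak Schur sampling. It also asks whether nonadaptive single-copy measurements can attain the unentangled bound. Theorem~\ref{thm:ent} supplies such a postprocessing, and Theorem~\ref{thm:unent} answers the second question positively.

\paragraph{What remains open.}
We prove no lower bounds, and in particular we do not address the conjecture of~\cite{BST26} that the unentangled rate is optimal. We have not tried to optimize the constants or the running time.

\section{Preliminaries}\label{sec:prelim}

Bold symbols are random, logarithms are natural, and $\TV(p,q)=\frac12\|p-q\|_1$. The operator and Hilbert--Schmidt norms are $\|\cdot\|_\infty$ and $\|\cdot\|_\HS$. Inner products are linear in the second argument. We put $n^{\downarrow r}=n(n-1)\cdots(n-r+1)$. The geometric mean of these $r$ factors is at least $(n!)^{1/n}\ge n/e$, so
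\begin{equation}\label{eq:fall}
 n^{\downarrow r}\ge(n/e)^r\qquad(0\le r\le n).
\end{equation}

\paragraph{Chebyshev polynomials.}
These are defined by $T_k(\cos\theta)=\cos k\theta$ and $U_{j-1}(\cos\theta)=\sin j\theta/\sin\theta$. Thus $|U_{j-1}(\cos\theta)|\le\min\{j,1/|\sin\theta|\}$. For $y\in\C$ and small $u$,
\begin{equation}\label{eq:gf}
 -\log(1-2uy+u^2)=2\sum_{k\ge1}T_k(y)\frac{u^k}k,
 \qquad
 \frac u{1-2uy+u^2}=\sum_{j\ge1}U_{j-1}(y)u^j.
\end{equation}

\paragraph{Complex Gaussians.}
A standard complex Gaussian $\bm z$ satisfies $\E[\bm z^a\overline{\bm z}^b]=a!\,\delta_{ab}$. Hence, for independent standard complex Gaussians,
\begin{equation}\label{eq:wick}
 \E\bigl[\bm z_{a_1}\cdots\bm z_{a_r}\overline{\bm z_{b_1}\cdots\bm z_{b_r}}\bigr]
 =\#\{\pi\in S_r:\ b_t=a_{\pi(t)}\text{ for all }t\}.
\end{equation}
Throughout, $\bm Z$ is a $d\times d$ matrix with independent standard complex Gaussian entries. Its law is invariant under unitary conjugation.

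\paragraph{Permutations.}
For $\pi\in S_n$, let $R_\pi$ permute the factors of $(\C^d)^{\otimes n}$. Then $\tr(R_\pi\,W_1\otimes\dots\otimes W_n)$ is the product, over the cycles of $\pi$, of the trace of the product of the $W_i$ around that cycle. For Theorem~\ref{thm:unent} we also use the moments of the uniform measure on unit vectors (see~\cite{Har13}):
\begin{equation}\label{eq:haar}
 \int(uu^\dagger)^{\otimes t}\,du=\frac1{d(d+1)\cdots(d+t-1)}\sum_{\pi\in S_t}R_\pi.
\end{equation}

\section{Spectrum recovery by rounding}\label{sec:recovery}

This section involves no quantum mechanics. Fix an integer $K\ge1$ and a shift $c\in\{1,\frac12\}$; Theorem~\ref{thm:ent} uses only $c=1$. Write $\alpha_i=c-\cos\theta_i$ with $\theta_i\in[0,\pi]$. Suppose that $\hF_1,\dots,\hF_K$ are real unbiased estimates, possibly correlated, of
\[
 F_k=\tr T_k(cI-\rho)=\sum_{i=1}^d\cos k\theta_i.
\]

\paragraph{The kernel.}
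Let $a_j=\sin\frac{\pi j}{K+2}$, and let $\bm\xi\in[-\pi,\pi]$ have the density
\[
 \kappa(t)=\frac{\bigl|\sum_{j=1}^{K+1}a_je^{\mathrm ijt}\bigr|^2}{2\pi\sum_{j=1}^{K+1}a_j^2}
 =\frac1{2\pi}\Bigl(1+2\sum_{k=1}^K\eta_k\cos kt\Bigr).
\]
Here $\eta_k=\E\cos k\bm\xi\in[-1,1]$. Since $a_0=a_{K+2}=0$ and $a_{j-1}+a_{j+1}=2a_j\cos\frac\pi{K+2}$, we have $\eta_1=\sum_ja_ja_{j+1}/\sum_ja_j^2=\cos\frac\pi{K+2}$. Together with $\sin^2t\le2(1-\cos t)$, this gives
\begin{equation}\label{eq:kernel}
 \E(1-\cos\bm\xi)\le\frac{\pi^2}{2K^2},\qquad \E|\sin\bm\xi|\le\frac\pi K.
\end{equation}

\paragraph{The estimator.}
For $x\in[0,1]$, write $x=c-\cos\theta$ with $\theta\in[0,\pi]$. Define
\begin{equation}\label{eq:estimator}
 \hN(x)=d\Bigl(1-\frac\theta\pi\Bigr)-\frac2\pi\sum_{k=1}^K\eta_k\hF_k\frac{\sin k\theta}k,
 \qquad
 \widetilde{\bm\alpha}_j=\Leb\bigl\{x\in[0,1]:\hN(x)>j-\tfrac12\bigr\}
\end{equation}
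for $1\le j\le d$, where $\Leb$ is Lebesgue measure. The vector $\widetilde{\bm\alpha}$ is nonnegative and sorted. Let $\widehat{\bm\alpha}=\widetilde{\bm\alpha}/\|\widetilde{\bm\alpha}\|_1$, or the uniform distribution if $\widetilde{\bm\alpha}=0$.

\begin{proposition}[Recovery by rounding]\label{prop:recovery}
The sorted probability vector $\widehat{\bm\alpha}$ satisfies
\[
 \E\TV(\widehat{\bm\alpha},\alpha)\le\frac{4\pi}K\sum_{i=1}^d\sin\theta_i+\frac{2\pi^2d}{K^2}
 +\frac{32}\pi\sum_{k=1}^K\frac{\Var(\hF_k)}{k^2}.
\]
\end{proposition}

\begin{proof}
Let $N(x)=\#\{i:\alpha_i>x\}$, and split $\hN-N=b+\bm v$ into the bias $b=\E\hN-N$ and the noise $\bm v=\hN-\E\hN$.

\emph{Bias.} Put $\bm\alpha_i'=c-\cos(\theta_i+\bm\xi)$. Then
\[
 \Pr[\bm\alpha_i'\le x]=\int_{-\theta}^\theta\kappa(t-\theta_i)\,dt
 =\frac\theta\pi+\frac2\pi\sum_{k=1}^K\eta_k\cos k\theta_i\,\frac{\sin k\theta}k,
\]
so $\E\hN(x)=\sum_i\Pr[\bm\alpha_i'>x]$. Since $|\bm\alpha_i'-\alpha_i|\le\sin\theta_i\,|\sin\bm\xi|+(1-\cos\bm\xi)$, the bounds~\eqref{eq:kernel} give
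\[
 \int_0^1|b|\,dx\le\sum_i\E|\bm\alpha_i'-\alpha_i|\le\frac\pi K\sum_i\sin\theta_i+\frac{\pi^2d}{2K^2}.
\]

\emph{Noise.} We have $dx=\sin\theta\,d\theta\le d\theta$, and the functions $\sin k\theta$ are orthogonal on $[0,\pi]$. Hence
\[
 \E\int_0^1\bm v^2\,dx\le\frac2\pi\sum_{k=1}^K\frac{\Var(\hF_k)}{k^2}.
\]

\emph{Rounding.} Let $\bm h(x)$ be the number of $j\in[d]$ for which exactly one of $N(x)$ and $\hN(x)$ exceeds $j-\frac12$. Since $\alpha_j=\Leb\{x\in[0,1]:N(x)>j-\frac12\}$, we have $\|\widetilde{\bm\alpha}-\alpha\|_1\le\int_0^1\bm h\,dx$. As $N(x)$ is an integer, $\bm h=0$ wherever $|b+\bm v|<\frac12$. Elsewhere $\max\{|b|,|\bm v|\}\ge\frac14$ and $\bm h\le|b+\bm v|+\frac12\le4\max\{|b|,|\bm v|\}$. In all cases,
\[
 \bm h\le4|b|+16\bm v^2.
\]
So $\E\|\widetilde{\bm\alpha}-\alpha\|_1$ obeys the claimed bound. Finally, $\|\widehat{\bm\alpha}-\widetilde{\bm\alpha}\|_1=\bigl|1-\|\widetilde{\bm\alpha}\|_1\bigr|\le\|\widetilde{\bm\alpha}-\alpha\|_1$, and therefore $\TV(\widehat{\bm\alpha},\alpha)\le\|\widetilde{\bm\alpha}-\alpha\|_1$.
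\end{proof}

\section{Variance of the moment estimates}\label{sec:variance}

Let $n$ be the number of copies, and set
\[
 s=\sqrt{e/n},\qquad \ell=\frac{\log d}{44},\qquad B_j=U_{j-1}(cI-\rho)\,D,\qquad
 D=\begin{cases}\sqrt\rho,&\text{entangled},\\ \sqrt3\,I,&\text{unentangled}.\end{cases}
\]
The measurement model enters the following bound only through $D$.

\begin{proposition}[Chebyshev moment variance]\label{prop:variance}
Let $K\le n$, and suppose that for all $1\le j\le K$,
\begin{equation}\label{eq:hyp}
 sK\|B_j\|_\infty\le\frac1{11},\qquad sK\|B_j\|_\HS\le\ell+\frac{\ell^2j}K.
\end{equation}
Then the estimates defined in Section~\ref{sec:meas} are unbiased, and $\Var(\hF_k)\le\sqrt d\,k^2/K^2$ for $1\le k\le K$.
\end{proposition}

We define the estimates in Section~\ref{sec:meas}, compare them with a Gaussian perturbation in Section~\ref{sec:gauss}, and bound that perturbation in Section~\ref{sec:expand}.

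\subsection{Measurements on the full state}\label{sec:meas}

For $1\le m\le n$, let $C_m$ be the average of $R_\pi$ over all $\pi\in S_n$ that consist of an $m$-cycle and $n-m$ fixed points. Put $C_0=dI$. These conjugacy classes are closed under inversion, so each $C_m$ is Hermitian and commutes with every $R_\pi$. For a real polynomial $p(x)=\sum_{m=0}^np_mx^m$, let $G_p=\sum_mp_mC_m$. The cycle trace formula gives
\begin{equation}\label{eq:mean}
 \tr(G_pW^{\otimes n})=\tr p(W)\qquad\text{for every }W\in\C^{d\times d}\text{ with }\tr W=1.
\end{equation}
It is important that $W$ need not be Hermitian.

\paragraph{Entangled measurements.}
The $C_m$ commute, so all the $G_p$ can be measured at once on $\rho^{\otimes n}$. Let $\hF_p$ be the measured value of $G_p$. Weak Schur sampling, which is the projective measurement onto the $S_n$-isotypic components, implements this because each $C_m$ is a scalar on each component.

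\paragraph{Unentangled measurements.}
The uniform POVM returns a unit vector $\bm u$ with density $d\,u^\dagger\rho u$ relative to the uniform measure. Put $\bm X=(d+1)\bm u\bm u^\dagger-I$. Then $\tr\bm X=1$, and~\eqref{eq:haar} with $t=2$ gives $\E\bm X=\rho$. From the $n$ independent outcomes, compute the real number $\hF_p=\tr(G_p\,\bm X_1\otimes\dots\otimes\bm X_n)$.

\medskip
In both models $\E\hF_p=\tr p(\rho)$ by~\eqref{eq:mean}. We write $\hF_k$ for $\hF_p$ with $p(x)=T_k(c-x)$. These are the standard moment estimates, as in~\cite{OW21,PTTW26,CGW26}.

\subsection{Reducing the variance to a Gaussian perturbation}\label{sec:gauss}

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
In both models, every real polynomial $p$ of degree at most $n$ satisfies
\[
 \Var(\hF_p)\le\E\bigl|\tr p(\rho+sD\bm Z)-\tr p(\rho)\bigr|^2.
\]
\end{lemma}

\begin{proof}
Let $P(Y)=\tr p(\rho+DY)$, a polynomial in the entries of $Y$. We will find a finite-dimensional Hilbert space $\mathcal H$, a unit vector $\psi\in\mathcal H$, a symmetric tensor $\Psi\in\mathcal H^{\otimes n}$, and a linear contraction $L:\psi^\perp\to(\C^{d\times d},\|\cdot\|_\HS)$ such that
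\begin{equation}\label{eq:rep}
 \|\Psi\|^2=\E\hF_p^2,\qquad
 \langle\Psi,(\psi+z)^{\otimes n}\rangle=P(Lz)\quad\text{for all }z\perp\psi.
\end{equation}

\emph{Why this suffices.} Extend $\psi$ to an orthonormal basis $\psi,e_1,\dots,e_m$. For $a\in\mathbb Z_{\ge0}^m$ with $|a|=\sum_ia_i\le n$, consider the product basis vectors in which each $e_i$ occurs $a_i$ times. There are $M_a=n^{\downarrow|a|}/a!$ of them, where $a!=\prod_ia_i!$. By symmetry, $\Psi$ has the same inner product $\gamma_a$ with each. Thus $\gamma_0=P(0)=\E\hF_p$, and
\[
 \Var(\hF_p)=\sum_{a\ne0}M_a|\gamma_a|^2,\qquad P(Lz)-P(0)=\sum_{a\ne0}M_a\gamma_az^a.
\]
Let $\bm z$ be a standard complex Gaussian vector in $\psi^\perp$. The monomials $\bm z^a$ are orthogonal with $\E|\bm z^a|^2=a!$, so~\eqref{eq:fall} gives
\[
 \E|P(sL\bm z)-P(0)|^2=\sum_{a\ne0}M_a|\gamma_a|^2\,n^{\downarrow|a|}s^{2|a|}\ge\Var(\hF_p).
\]
Take $\bm Z$ independent of $\bm z$. The matrix $\bm Y=L\bm z+(\mathrm{Id}-LL^\dagger)^{1/2}\bm Z$ has the same law as $\bm Z$. Every nonconstant monomial in the entries of $\bm Z$ has mean zero, so $\E[P(s\bm Y)\mid\bm z]=P(sL\bm z)$. Jensen's inequality now proves the lemma.

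\emph{Entangled measurements.} Take $\mathcal H=\C^{d\times d}$ with the Hilbert--Schmidt inner product, $\psi=\sqrt\rho$, $\Psi=(\sqrt\rho)^{\otimes n}G_p$, and $Lz=z$. The tensor $\Psi$ is symmetric because it commutes with every $R_\pi$, and $\|\Psi\|^2=\tr(G_p^2\rho^{\otimes n})=\E\hF_p^2$. If $z\perp\psi$, then $\rho+\sqrt\rho\,z$ has trace one. So~\eqref{eq:mean} gives
\[
 \langle\Psi,(\psi+z)^{\otimes n}\rangle=\tr\bigl(G_p(\rho+\sqrt\rho\,z)^{\otimes n}\bigr)=P(z).
\]

\emph{Unentangled measurements.} Take $\mathcal H$ to be the complex span of the entries of $\bm X$, with inner product $\langle f,g\rangle=\E[\bar fg]$. It contains $\psi=\tr\bm X=1$. Let $\Psi$ be $\hF_p$ itself, viewed as a symmetric function of the $n$ outcomes, and let $Lz=\E[z\bm X]/\sqrt3$. If $z\perp\psi$, then $Lz$ is traceless. Independence and~\eqref{eq:mean} give
\[
 \langle\Psi,(\psi+z)^{\otimes n}\rangle=\tr\bigl(G_p(\rho+\sqrt3\,Lz)^{\otimes n}\bigr)=P(Lz).
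\]
For traceless $Y$, identity~\eqref{eq:haar} with $t=3$ yields
\[
 \E|\tr(Y^\dagger\bm X)|^2=\frac{d+1}{d+2}\bigl(\tr(Y^\dagger Y)+\tr(\rho Y^\dagger Y)+\tr(\rho YY^\dagger)\bigr)\le3\|Y\|_\HS^2.
\]
For $Y=Lz$, Cauchy--Schwarz gives $\sqrt3\,\|Y\|_\HS^2=\E[z\tr(Y^\dagger\bm X)]\le\sqrt3\,\|z\|\,\|Y\|_\HS$. So $L$ is a contraction.
\end{proof}

\subsection{Bounding the perturbation}\label{sec:expand}

\begin{lemma}[Chebyshev trace expansion]\label{lem:expand}
For all $A,V\in\C^{d\times d}$ and $k\ge1$,
\[
 \tr T_k(A+V)-\tr T_k(A)=\frac k2\sum_{r=1}^k\frac{2^r}r
 \sum_{\substack{j_1+\dots+j_r=k\\ j_1,\dots,j_r\ge1}}
 \tr\bigl(U_{j_1-1}(A)V\cdots U_{j_r-1}(A)V\bigr).
\]
\end{lemma}

\begin{proof}
For small $u$, let $Q(Y)=(1+u^2)I-2uY$. Applying~\eqref{eq:gf} to the eigenvalues of $Y$ shows that $-\log\det Q(Y)=2\sum_k\tr T_k(Y)\,u^k/k$. Since $Q(A+V)=Q(A)\bigl(I-2uQ(A)^{-1}V\bigr)$,
\[
 2\sum_{k\ge1}\bigl(\tr T_k(A+V)-\tr T_k(A)\bigr)\frac{u^k}k
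 =\sum_{r\ge1}\frac{2^r}r\tr\bigl[(uQ(A)^{-1}V)^r\bigr].
\]
Substitute $uQ(A)^{-1}=\sum_{j\ge1}U_{j-1}(A)u^j$ and compare coefficients of $u^k$.
\end{proof}

\begin{lemma}[Closed walk bound]\label{lem:walk}
For diagonal matrices $W_1,\dots,W_r$,
\[
 \E|\tr(W_1\bm Z\cdots W_r\bm Z)|^2\le r\prod_{t=1}^r\bigl(\|W_t\|_\HS^2+r\|W_t\|_\infty^2\bigr).
\]
\end{lemma}

\begin{proof}
View $i\in[d]^r$ as a closed walk with the $r$ labelled steps $(i_t,i_{t+1})$, where $i_{r+1}=i_1$. The trace equals $\sum_iw_i\bm Z_i$, with $w_i=\prod_t(W_t)_{i_ti_t}$ and $\bm Z_i=\prod_t\bm Z_{i_ti_{t+1}}$. By~\eqref{eq:wick}, $\Gamma_{ii'}=\E[\bm Z_i\overline{\bm Z_{i'}}]$ counts the orderings of the steps of $i$ that spell out $i'$. This matrix is symmetric and nonnegative. Using $2|w_iw_{i'}|\le|w_i|^2+|w_{i'}|^2$, we get
\[
 \E\Bigl|\sum_iw_i\bm Z_i\Bigr|^2\le\sum_i|w_i|^2\sum_{i'}\Gamma_{ii'}.
\]
The inner sum counts the orderings of the steps of $i$ that form a closed walk. Such an ordering is determined by its starting vertex together with, for each vertex $v$, the order in which the $m_v$ steps leaving $v$ are taken. Hence
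\[
 \sum_{i'}\Gamma_{ii'}\le r\prod_vm_v!=r\prod_{t=1}^r\bigl(1+\#\{t'<t:i_{t'}=i_t\}\bigr).
\]
For any fixed $i_1,\dots,i_{t-1}$,
\[
 \sum_{i_t}|(W_t)_{i_ti_t}|^2\bigl(1+\#\{t'<t:i_{t'}=i_t\}\bigr)\le\|W_t\|_\HS^2+(t-1)\|W_t\|_\infty^2.
\]
Summing over $i_r$, then $i_{r-1}$, and so on down to $i_1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
By unitary invariance of $\bm Z$, we may work in an eigenbasis of $\rho$, where every $B_j$ is diagonal. Suppose that $j_1+\dots+j_r=k\le K$. Lemma~\ref{lem:walk}, the hypothesis~\eqref{eq:hyp}, and the AM--GM inequality give
\[
 s^r\bigl(\E|\tr(B_{j_1}\bm Z\cdots B_{j_r}\bm Z)|^2\bigr)^{1/2}
 \le\frac{\sqrt r}{K^r}\prod_{t=1}^r\Bigl(\ell+\frac{\ell^2j_t}K+\frac{\sqrt r}{11}\Bigr)
 \le\sqrt r\,\Bigl(\frac rK\Bigr)^r\Bigl(\frac\ell r+\frac{\ell^2}{r^2}+\frac1{11}\Bigr)^r.
\]
Since $1+11y+11y^2\le e^{11y}$ for $y\ge0$, the last factor is at most $11^{-r}e^{11\ell}=11^{-r}d^{1/4}$.

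Now combine Lemma~\ref{lem:gauss} with Lemma~\ref{lem:expand} for $A=cI-\rho$ and $V=-sD\bm Z$. The inner sum in Lemma~\ref{lem:expand} has $\binom{k-1}{r-1}=\frac rk\binom kr$ terms, and $\binom kr\le(ek/r)^r$. The triangle inequality in $L^2$ therefore gives
\[
 \sqrt{\Var(\hF_k)}\le\frac{d^{1/4}}2\sum_{r=1}^k\sqrt r\,\Bigl(\frac{2e}{11}\cdot\frac kK\Bigr)^r
 \le\frac{d^{1/4}}2\cdot\frac kK\sum_{r\ge1}\frac r{2^r}=d^{1/4}\,\frac kK.\qedhere
\]
\end{proof}

\section{Algorithms and analysis}

Table~\ref{tab:params} specifies the parameters. Since $\log d\le\sqrt d$ and $\log^2d\le3\sqrt d$, we have
\begin{equation}\label{eq:ell}
 \max\{\ell,\ell^2\}\le\sqrt d/11.
\end{equation}
In particular $n\ge K^2\ge K$ in every row, so the moment estimates are defined.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\toprule
Setting & Shift $c$ & Degree $K$ & Copies $n$\\
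\midrule
Entangled, all $\eps$ & $1$ & $\lceil5000\sqrt d/\eps\rceil$ & $\lceil e\min\{dK^2/\ell^2,\ K^4/\ell^4\}\rceil$\\
Unentangled, $\eps\log d>1$ & $1$ & $\lceil5000\sqrt d/\eps\rceil$ & $\lceil3e\,dK^4/\ell^4\rceil$\\
Unentangled, $\eps\log d\le1$ & $1/2$ & $\lceil5000\,d/\eps\rceil$ & $\lceil4e\,dK^2/\ell^2\rceil$\\
\bottomrule
\end{tabular}
\caption{Parameters of Algorithm~\ref{alg}, with $\ell=(\log d)/44$.}
\label{tab:params}
\end{table}

\begin{algorithm}[Spectrum estimation]\label{alg}
Take $c$, $K$, and $n$ from Table~\ref{tab:params}.
\begin{enumerate}
\item \textbf{Measure.} Obtain $\hF_1,\dots,\hF_K$ from $n$ copies of $\rho$ as in Section~\ref{sec:meas}.
\item \textbf{Round.} Compute $\widetilde{\bm\alpha}$ from~\eqref{eq:estimator}, and output its normalization $\widehat{\bm\alpha}$.
\end{enumerate}
\end{algorithm}

\subsection{Proof of Theorems~\ref{thm:ent} and~\ref{thm:unent}}

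We first verify~\eqref{eq:hyp} in each row of the table.

\paragraph{Entangled measurements.}
The eigenvalues of $B_j$ are $\sqrt{\alpha_i}\,U_{j-1}(\cos\theta_i)$, and $\sin^2\theta_i=\alpha_i(2-\alpha_i)\ge\alpha_i$. So their absolute values are at most $\min\{1,j\sqrt{\alpha_i}\}$, which gives
\[
 \|B_j\|_\infty\le1,\qquad\|B_j\|_\HS\le\min\{\sqrt d,j\}.
\]
By the choice of $n$, either $sK\le\ell/\sqrt d$ or $sK\le\ell^2/K$. In the first case $sK\|B_j\|_\HS\le\ell$, and in the second $sK\|B_j\|_\HS\le\ell^2j/K$. In both cases $sK\le1/11$, by~\eqref{eq:ell} and $K\ge\sqrt d$.

\paragraph{Unentangled measurements.}
If $c=1$, then $\|B_j\|_\infty\le\sqrt3\,j$ and $sK\le\ell^2/(\sqrt{3d}\,K)$, so $sK\|B_j\|_\infty\le\ell^2j/(K\sqrt d)$. If $c=\frac12$, then $\sin\theta_i\ge\sqrt3/2$, so $\|B_j\|_\infty\le2$ and $sK\|B_j\|_\infty\le\ell/\sqrt d$. In both cases~\eqref{eq:hyp} follows from~\eqref{eq:ell} and $\|B_j\|_\HS\le\sqrt d\,\|B_j\|_\infty$.

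\paragraph{Accuracy.}
Proposition~\ref{prop:variance} now gives $\sum_{k=1}^Kk^{-2}\Var(\hF_k)\le\sqrt d/K$. If $c=1$, then $\sum_i\sin\theta_i\le\sum_i\sqrt{2\alpha_i}\le\sqrt{2d}$ and $K\ge\sqrt d$. Proposition~\ref{prop:recovery} yields
\[
 \E\TV(\widehat{\bm\alpha},\alpha)\le\Bigl(4\sqrt2\,\pi+2\pi^2+\frac{32}\pi\Bigr)\frac{\sqrt d}K
 \le\frac{48\sqrt d}K\le\frac\eps{100}.
\]
If $c=\frac12$, we use $\sum_i\sin\theta_i\le d$ instead, and the bound becomes $48d/K\le\eps/100$. By Markov's inequality, $\TV(\widehat{\bm\alpha},\alpha)\le\eps$ with probability at least $0.99$.

\paragraph{Copy complexity.}
In the first row of Table~\ref{tab:params}, $K=O(\sqrt d/\eps)$ gives
\[
 n=O\!\left(\min\left\{\frac{d^2}{(\eps\log d)^2},\ \frac{d^2}{(\eps\log d)^4}\right\}\right),
\]
which proves Theorem~\ref{thm:ent}. The second row gives $n=O(d^3/(\eps\log d)^4)$, and the third gives $n=O(d^3/(\eps\log d)^2)$. Each is used when it is the smaller of the two, which proves Theorem~\ref{thm:unent}.\qed

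\end{document}
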